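\documentclass[british]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,float,babel}
\usepackage[authoryear]{natbib}
\floatstyle{ruled}\newfloat{algorithm}{tbp}{loa}\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\ui}{[0,1)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Pt}{\widetilde{\mathbb{P}}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Anc}{\mathcal{A}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hmu}{\hat\mu}
\newcommand{\bg}{\bar g}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Quasi-Monte Carlo particle Gibbs and the time scale of path degeneracy}
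\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The trajectories of a particle filter with $N$ particles coalesce after about
$N$ steps, so that particle Gibbs needs $N$ of order $T$ on a series of length
$T$. \citet{GC17} asked whether quasi-Monte Carlo (QMC) can be used validly and
usefully in this sampler. We show that it can. We construct point sets that are
evenly spread over the genealogy of the particles as well as over their states,
and whose conditional distribution is easy to simulate. For smooth stable models
of any fixed dimension, and up to powers of $\log N$, the resulting filter keeps
$N/\sqrt\ell$ ancestors at lag $\ell$, so that degeneracy takes $N^2$ steps. The
associated particle Gibbs kernel is exact, and its maximal autocorrelation over
all square integrable functions of the path is of order $\sqrt T/N$, with
matching upper and lower bounds. The cost of an effective iteration falls from
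$T^2$ to $T^{3/2}$, and no transition density is needed. In contrast, $N$ of
order $T$ is necessary with independent mutations, whatever the resampling
scheme, and with standard sequential QMC, even in a model whose likelihood it
computes without error.
\end{abstract}

\section{Introduction}

A particle filter approximates the law of the hidden states of a state-space
model by $N$ weighted trajectories. Resampling makes these trajectories merge,
and after a while they all descend from one ancestor. This phenomenon is called
\emph{path degeneracy}. Under mixing conditions it occurs on a time scale of
order $N$ \citep{JMR15,KJJS24}.

Path degeneracy limits forward smoothing, which uses the trajectories as they
are. It also limits the particle Gibbs sampler of \citet{ADH10}, because the new
path tends to merge with the current one. For $T$ observations, the known
guarantees require $N$ to be proportional to $T$, at a cost of order $T^2$ per
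iteration \citep{LDM15,ALV18}. Backward sampling \citep{Whi10} avoids the
problem and has complexity $\bigO(T\log T)$ under strong mixing \citep{KLSV23}.
However, it needs a transition density that can be evaluated, which excludes
models with degenerate dynamics and models given only by a simulator.

Sequential quasi-Monte Carlo \citep[SQMC,][]{GC15} drives a particle filter with
low-discrepancy point sets and converges faster as $N$ grows; see \citet{LWDL22}
for an explicit rate. In their study of SQMC smoothing, \citet{GC17} saw no reason
for QMC to delay the coalescence of trajectories. They left as an open question
the validity and the usefulness of QMC within particle Gibbs.

This paper answers that question. We first show that any unbiased point set
leads to a particle Gibbs kernel with the right invariant distribution, and that
standard SQMC still needs $N$ of order $T$. We then construct point sets for
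which the behaviour changes. Let $\rho$ be the largest lag-one autocorrelation
of the chain over all functions of the path, so that $1-\rho$ is its spectral
gap. For smooth stable models, with $D$ the sum of the dimensions of the state
and of the noise, we prove that
\[
 \frac{\sqrt T}{CN}\le\rho\le C(\log N)^{D+4}\,\frac{\sqrt T}{N}
\]
whenever the right-hand side is at most one. The algorithm calls the simulator
$N$ times per step, resets the weights at every step, and does not depend on
$T$.

The mechanism is the following. Place the particles on a circle in such a way
that the descendants of any past particle, its \emph{family}, form an arc. With
independent mutations, the size of a family of $n$ particles changes by about
$\sqrt n$ per step. If the point set is well spread \emph{within every arc},
the change is only polylogarithmic. Family sizes then behave like random walks,
which need $N^2$ steps to reach $N$. The picture is that of the one-dimensional
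voter model \citep{BG80}, in place of the Wright--Fisher model.

Our point sets are built from the self-balancing walk of \citet{ALS21}. Its
analysis below follows \citet{DM24}, together with a device from
\citet{HSSZ24}. Balancing Haar functions or dyadic boxes to obtain QMC accuracy
is due to \citet{DFGR19}, \citet{BJ25} and \citet{EJJ26}, and \citet{LLB15}
chose particles by matching features. Conditional versions of resampling schemes
are studied by \citet{CS15} and \citet{FJLM26}. What is new here is the
balancing over the genealogy, and the analysis of the resulting tree and of the
spectrum of particle Gibbs.

Section \ref{sec:prelim} sets up the model and the algorithms. Section
\ref{sec:prelres} contains the invariance result, the two negative results and
the construction. Sections \ref{sec:forw} and \ref{sec:pg} treat forward
smoothing and particle Gibbs, and Section \ref{sec:conc} concludes. All proofs
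are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model and notation}

The state is generated from a fixed $x_0\in\ui^d$ by
\[
 x_t=\Gamma_t(x_{t-1},v_t)\in\ui^d,\qquad t\in1:T,
\]
where the $v_t$ are independent and uniform on $\ui^s$. We set $D=d+s$, with
$d,s\ge1$, and allow $s<d$. Given potentials $G_t(x_{t-1},v_t)>0$, the target is
the law of the path $z_T$, where $z_t=v_{1:t}$, defined by
\[
 \pi(\dd z_T)=\frac1Z\prod_{t=1}^TG_t(x_{t-1},v_t)\,\dd z_T .
\]
If $G_t$ is the density of the $t$-th observation given $x_t$, then $Z$ is the
likelihood, and the law of $x_{1:T}$ under $\pi$ is the smoothing distribution.

The look-ahead functions are $h_T=1$ and
\[
 g_t(x,v)=G_t(x,v)\,h_t(\Gamma_t(x,v)),\qquad h_{t-1}(x)=\int g_t(x,v)\,\dd v .
\]
Thus $Z=h_0(x_0)$ and, under $\pi$, the density of $v_t$ given $z_{t-1}$ is
$g_t(x_{t-1},\cdot)/h_{t-1}(x_{t-1})$. These functions appear only in the
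analysis. The following condition is assumed throughout.

\begin{assumption}\label{A1}
There is a $\kappa<\infty$ such that, for all $t\in1:T$,
$\sup G_t\le\kappa\inf G_t$ and $\sup g_t\le\kappa\inf g_t$.
\end{assumption}

We call the model \emph{memoryless} if no $G_t(x,v)$ depends on $x$. We always
take $N\ge2$ and write $m=\lceil\log_2N\rceil$. Unless stated otherwise, $C$
denotes a finite constant that depends only on $\kappa$ and $s$, and may change
from line to line.

\subsection{Particle filters driven by point sets}

Algorithm \ref{alg:pf} is a particle filter in which the law of the uniform
variables may depend on the past.

\begin{algorithm}[H]
\caption{Particle filter\label{alg:pf}}
Set $x_0^n=x_0$ and $W_0^n=1/N$ for $n\in1:N$. For $t=1,\dots,T$:
\begin{enumerate}
\item Let $J_{t-1}^a=\big[\sum_{i<a}W_{t-1}^i,\sum_{i\le a}W_{t-1}^i\big)$, and
let $a_t(u)$ be the $a$ such that $u\in J_{t-1}^a$.
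\item Generate a random point set $(u_t^n,v_t^n)_{n\in1:N}$ in $\ui^{1+s}$.
\item With $a=a_t^n=a_t(u_t^n)$, set $x_t^n=\Gamma_t(x_{t-1}^a,v_t^n)$,
$z_t^n=(z_{t-1}^a,v_t^n)$ and $G_t^n=G_t(x_{t-1}^a,v_t^n)$.
\item Set $W_t^n=G_t^n/\sum_iG_t^i$.
\end{enumerate}
\end{algorithm}

Let $\Pb$ be the law of the algorithm, and let $\F_t$ be generated by its
variables up to time $t$. We write $\E_t$ and $\var_t$ for moments given
$\F_{t-1}$. All our point sets are \emph{unbiased}: if $K$ is an independent
uniform index in $1:N$, then $(u_t^K,v_t^K)$ is uniform on $\ui^{1+s}$ given
$\F_{t-1}$. This covers the bootstrap filter with any unbiased resampling
scheme. It also covers randomised SQMC, where the points are labelled so that
the new states are in Hilbert order.

The likelihood estimate is $Z^N=\prod_{t=1}^T\big(N^{-1}\sum_nG_t^n\big)$. It is
unbiased (see Appendix \ref{app:tilt}), so that
\[
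 \dd\Pt=(Z^N/Z)\,\dd\Pb
\]
is a probability measure, with expectation $\Et$. For $b\le t$, the family
$F_{b,t}^n\subseteq1:N$ is the set of time-$t$ descendants of particle $n$ of
time $b$. With $W_t(F)=\sum_{i\in F}W_t^i$, put
\[
 \Anc_{b,t}=\#\{n:F_{b,t}^n\ne\emptyset\},\qquad
 Q_{b,t}=\sum_nW_t(F_{b,t}^n)^2 .
\]
Thus $\Anc_{b,t}$ is the number of ancestors, and $1/Q_{b,t}\le\Anc_{b,t}$ is
their effective number.

\subsection{Particle Gibbs}

Algorithm \ref{alg:pg} defines a Markov kernel $P$ on paths. With independent
uniform points it is the usual conditional particle filter.

\begin{algorithm}[H]
\caption{Particle Gibbs update of the path $z^*=v^*_{1:T}$\label{alg:pg}}
Draw $k_0$ uniformly in $1:N$. Run Algorithm \ref{alg:pf} with step 2 replaced by:
\begin{enumerate}
\item[2a.] Draw $u^*$ uniformly in $J_{t-1}^{k_{t-1}}$.
\item[2b.] Draw $k_t$ and the point set from the conditional law of $K$ and the
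point set, given $\F_{t-1}$ and $(u_t^K,v_t^K)=(u^*,v_t^*)$.
\end{enumerate}
Return $z_T^n$ with probability $W_T^n$.
\end{algorithm}

With the inner product of $L^2(\pi)$, we set
\[
 \rho=\sup\{\ip{\varphi}{P\varphi}:\ \pi(\varphi)=0,\ \pi(\varphi^2)=1\}.
\]

\section{Preliminary results}\label{sec:prelres}

\subsection{Invariance}

The extended-space argument of \citet{ADH10} only requires unbiasedness.

\begin{prop}\label{prop:valid}
For any unbiased point sets, $P$ is $\pi$-reversible and
\begin{equation}\label{eq:form}
 \ip{\varphi}{P\varphi}=\Et\Big[\Big(\sum_nW_T^n\varphi(z_T^n)\Big)^2\Big],
 \qquad\varphi\in L^2(\pi).
\end{equation}
In particular $P$ is positive, and $\rho$ is its norm on centred functions.
Moreover, $\rho\ge\Et[Q_{1,T}]$.
\end{prop}

See Appendix \ref{app:valid} for a proof. Invariance does not imply ergodicity.
With a randomly shifted lattice rule, each $v_t$ stays in a coset of the lattice
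forever.

\subsection{Two negative results}

\begin{prop}\label{prop:neg}
\begin{enumerate}
\item Let $G_t(x,v)=G(v)$, with $\int G=1$ and $\sigma^2=\int(G-1)^2$. Suppose
that the $v_t^n$ are independent uniform variables, independent of $\F_{t-1}$
and of $u_t^{1:N}$. Then, for any unbiased resampling scheme,
\[
 1-\rho\le\exp\{-\sigma^2(T-1)/(\kappa N)\}.
\]
\item Let $d=s=1$, $\Gamma_t(x,v)=v$, and $G_t(x,v)=4$ if $v<1/8$ and $4/7$
otherwise. Run SQMC with $N=2^m\ge8$ and independent $(0,m,2)$-nets in base 2,
under the nested uniform scrambling of \citet{Owen95}. Then $Z^N=Z$ almost
surely, and
\[
 1-\rho\le\big(1-\tfrac1{4N}\big)^{\lfloor(T-1)/2\rfloor}.
\]
\end{enumerate}
\end{prop}

See Appendix \ref{app:neg} for a proof. In both cases the spectral gap vanishes
as soon as $N=o(T)$, provided $\sigma>0$ in the first. Hence better resampling
is not enough. Nor is an accurate filter: in the second example one path drawn
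from the filter has exactly the law $\pi$, but two paths drawn from the same run
share most of their history.

\subsection{Genealogically balanced point sets}\label{sec:gb}

We call \emph{arc} a set of cyclically consecutive labels in $1:N$. Let
$\psi(x,v)$ be the vector of all Haar functions on $\ui^D$ whose levels are at
most $m$, divided by $(m+1)^{D/2}$ (Appendix \ref{app:haar}). It has unit
Euclidean norm, and depends on $v$ only through the first $m$ binary digits of
each coordinate. Let $\mathcal I$ be the collection of dyadic intervals
$\{(i-1)2^j+1,\dots,i2^j\}\subseteq1:2^m$, $j\in0:m$. We attach to an ancestor
$a$ and a noise value $v$ the unit vector
\[
 \Psi_t(a,v)=(m+1)^{-1/2}\big(\ind_I(a)\big)_{I\in\mathcal I}\otimes\psi(x_{t-1}^a,v).
\]

Algorithm \ref{alg:gb} puts one $u^n$ in each of $N$ randomly rotated strata. It
chooses the points one binary digit at a time, so as to keep the average of
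$\Psi_t$ close to its mean. We write $\mathrm{av}_B$ for the average over a box
$B$, and $\mathrm{clip}$ for the projection of $\R$ onto $[-1/2,1/2]$.

\begin{algorithm}[H]
\caption{Genealogically balanced point set at time $t$\label{alg:gb}}
\begin{enumerate}
\item Draw $\Theta$ uniformly in $\ui$. For $w=(w_0,v)\in\ui^{1+s}$, define
\[
 u^n(w)=\Theta+(n-1+w_0)/N\bmod1,\qquad\Psi^n(w)=\Psi_t\big(a_t(u^n(w)),v\big).
\]
Set $B^n=\ui^{1+s}$ for all $n$.
\item Perform $(s+1)m$ rounds, cycling through the coordinates of $w$ and
starting with $w_0$. In each round:
\begin{enumerate}
\item Cut each $B^n$ into halves $B^n_{-1},B^n_{+1}$ along the current
coordinate. Set
$y^n=\frac12(\mathrm{av}_{B^n_{+1}}\Psi^n-\mathrm{av}_{B^n_{-1}}\Psi^n)$.
\item For $n=1,\dots,N$, draw $\xi^n\in\{-1,+1\}$ with conditional mean
\[
 -\,\mathrm{clip}\Big(\frac1{24m}\sum_{i<n}\xi^i\ip{y^i}{y^n}\Big).
\]
\item Replace each $B^n$ by $B^n_{\xi^n}$.
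\end{enumerate}
\item Draw $w^n=(w^n_0,v^n)$ uniformly in $B^n$, independently. Return
$(u^n(w^n),v^n)_{n\in1:N}$.
\end{enumerate}
\end{algorithm}

We refer to Algorithm \ref{alg:pf} with these point sets as the \emph{balanced
filter}. It has four elementary properties.

\paragraph{Unbiasedness.} In each round, $\xi$ and $-\xi$ have the same law
given the past. Each digit of $w^n$ is therefore fair given all previous rounds.
So $w^n$ is uniform given $\Theta$, and the point set is unbiased.

\paragraph{Order.} The $u^n$ are in cyclic order, so the offspring of an arc
form an arc. Consequently, every family is an arc.

\paragraph{Conditioning.} Step 2b of Algorithm \ref{alg:pg} is performed as
follows. Draw $k$ and $w_0^k$ uniformly, and set $w^k=(w_0^k,v_t^*)$ and
$\Theta=u^*-(k-1+w_0^k)/N\bmod1$. Run the rounds as usual, but before step (c)
replace $\xi$ by $-\xi$ if this is needed to keep $w^k$ in $B^k$. Finally draw
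the $w^n$, $n\ne k$, as in step 3. This is exact. Indeed, $K$, $w^K$ and
$\Theta$ are independent and uniform, hence so are $K$, $w^K$ and $u^K$. In each
round, $\xi^k$ is independent of the vector $\xi^k\xi$ by symmetry. The later
digits of $w^k$ are independent of that round and of the earlier ones.

\paragraph{Cost.} A stratum meets at most $\kappa+2$ intervals $J_{t-1}^a$, so
$y^n$ has $\bigO(m^{D+1})$ non-zero entries (Appendix \ref{app:haar}). If the
running sum $\sum_{i<n}\xi^iy^i$ is stored in a search tree, a time step takes
$\bigO(Nm^{D+3})$ operations, and $N$ evaluations of $\Gamma_t$ and $G_t$.

\subsection{Regularity of the model}

The performance of the balanced filter depends on how well $\psi$ represents the
look-ahead functions.

\begin{assumption}\label{A2}
There are $A\ge1$ and $\delta\ge0$ such that, for all $t\in1:T$,
$g_t/\sup g_t=\ip{\beta_t}{\psi}+e_t$ with $\|\beta_t\|\le A$ and
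$\sup|e_t|\le\delta$.
\end{assumption}

The algorithm does not use $A$, $\delta$ or $\beta_t$. All our upper bounds are
expressed through
\begin{equation}\label{eq:eps}
 \eps_\ell=\frac{m^4A^2\sqrt\ell+\delta^2\ell}{N}.
\end{equation}
Assumption \ref{A2} always holds with $A=\delta=1$, which gives the Monte Carlo
order $\ell/N$ at long lags. The model of Proposition \ref{prop:neg}(2)
satisfies it with $A=\bigO(m)$ and $\delta=0$.

We say that the model is \emph{stable of order} $r\ge1$ if the partial
derivatives of orders $1,\dots,r$ of $\Gamma_t$ and $\log G_t$ are continuous
and bounded uniformly in $t$, and if one of the following holds.
\begin{description}
\item[Contraction.] For some norm on $\R^d$ and some $\lambda\in(0,1)$, all the
Jacobians $\partial_x\Gamma_t(x,v)$ have operator norm at most $\lambda$.
\item[Mixing.] The image of $G_t(x,v)\,\dd v$ by $\Gamma_t(x,\cdot)$ has a
positive density $q_t(x,x')$ with respect to a measure that does not depend on
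$x$. The derivatives in $x$ of $\log q_t$ of orders $1,\dots,r$ are bounded
uniformly in $t$, $x$ and $x'$.
\end{description}
The first condition allows degenerate transitions.

\begin{prop}\label{prop:reg}
If the model is stable of order $r$, then Assumption \ref{A1} holds with
$\kappa$ independent of $T$. Assumption \ref{A2} holds with
\begin{enumerate}
\item $A^2=Cm^D$ and $\delta=C/N$, if $r\ge D$;
\item $A^2=Cm^{D+1}2^{k(D-2)}$ and $\delta=C2^{-k}$ for any $k\in0:m$, if $r\ge1$.
\end{enumerate}
Here $C$ depends only on $d$, $s$ and the stability bounds.
\end{prop}

See Appendix \ref{app:reg} for a proof.

\section{QMC forward smoothing}\label{sec:forw}

We first describe the genealogy.

\begin{thm}\label{thm:tree}
Consider the balanced filter under Assumptions \ref{A1} and \ref{A2}. Let
$b\ge0$ and $\ell\ge1$ be such that $b+\ell\le T$ and $\eps_\ell\le1$. Then, for
any $\eta\in(0,1)$, with probability at least $1-\eta$,
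\[
 \frac{\eta^2}{C\eps_\ell}\le\frac1{Q_{b,b+\ell}}\le\Anc_{b,b+\ell}
 \le\frac{CN}{\eta^2\sqrt\ell}.
\]
\end{thm}

See Appendix \ref{app:tree} for a proof. For a model that is stable of order
$D$, the number of ancestors at lag $\ell$ is therefore $N/\sqrt\ell$ up to
powers of $\log N$, for all lags up to $N^2$ divided by such a power. Kingman's
coalescent on the time scale $N$ would give $N/\ell$.

The next result needs no regularity of the test function, which may depend on
the whole path.

\begin{thm}\label{thm:forw}
Consider the balanced filter under Assumptions \ref{A1} and \ref{A2}, with
$\eps_T\le1$. For every $\varphi\in L^2(\pi)$,
\[
 \E\Big|\sum_nW_T^n\varphi(z_T^n)-\pi(\varphi)\Big|
 \le C\big\{\eps_T\var_\pi(\varphi)\big\}^{1/2}.
\]
\end{thm}

See Appendix \ref{app:rest} for a proof. For smooth stable models, one run is
thus worth $N/\sqrt T$ independent draws from the smoothing distribution, up to
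logarithms.

\section{QMC particle Gibbs}\label{sec:pg}

We can now state the main result.

\begin{thm}\label{thm:pg}
Let $P$ be the kernel of Algorithm \ref{alg:pg} for the balanced filter, under
Assumptions \ref{A1} and \ref{A2}.
\begin{enumerate}
\item For all $N\ge2$ and $T\ge1$, there is a $c>0$ such that
$P(z,\cdot)\ge c\,\pi$ for $\pi$-almost all $z$.
\item For all $N\ge2$ and $T\ge1$, $\ \rho\le C\eps_T$.
\item If $\eps_T\le1$, then $\rho\ge\sqrt T/(CN)$. If the model is memoryless,
then $1-\rho\le CN/\sqrt T$ for all $N$ and $T$.
\item If $\eps_T\le1$ and $\nu$ is the law of a path drawn from the balanced
filter with probabilities $W_T^{1:N}$, then
$\|\nu P^k-\pi\|_{\mathrm{TV}}\le C\eps_T^{1/2}\rho^k$ for all $k\ge0$.
\end{enumerate}
\end{thm}

See Appendices \ref{app:main} and \ref{app:rest} for a proof. Part 2 is the main
step. We write the estimate in \eqref{eq:form} as a martingale under $\Pt$. The
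part of $\varphi$ that was determined $\ell$ steps earlier is constant on
families, hence on arcs, and the point set integrates it with a variance
proportional to the number of surviving families. So we need an \emph{upper}
bound on this number. It comes from the randomness left at the ends of each
arc, which is the reason for the rotation $\Theta$ and for the clipping.

\begin{corollary}\label{cor:pg}
For all $N\ge2$ and $T\ge1$,
\[
 \rho\le C(\log N)^{D+4}\frac{\sqrt T}{N}\qquad\text{and}\qquad
 \rho\le C(\log N)^{D+5}\frac{T^{1-1/D}}{N},
\]
for models that are stable of order $D$ and of order $1$ respectively. Here $C$
depends only on $d$, $s$ and the stability bounds.
\end{corollary}

\begin{proof}
Since $\rho\le1$, we may assume that $T\le N^2$. Combine Theorem \ref{thm:pg}(2)
with Proposition \ref{prop:reg}, taking $k=\lfloor(\log_2T)/(2D)\rfloor$ in the
second case.
\end{proof}

In the smooth case, $N=\lceil\sqrt T(\log T)^{D+5}\rceil$ gives $\rho\to0$, at a
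cost per iteration of $T^{3/2}$ times a power of $\log T$. By part 3, this
sampler loses its spectral gap in memoryless models when $N=o(\sqrt T)$, so the
exponent is exact. One derivative is already enough for a subquadratic cost.

The asymptotic variance of the ergodic average of any $\varphi\in L^2(\pi)$ is
at most $\var_\pi(\varphi)(1+\rho)/(1-\rho)$. When the model has an unknown
parameter, and the bounds hold uniformly in that parameter, the Dirichlet form
of $P$ is at least $1-\rho$ times that of an exact draw of the path. This is the
inequality used by \citet[Section 7]{ALV18} to compare particle Gibbs with the
ideal Gibbs sampler.

\section{Conclusion}\label{sec:conc}

Coalescence on the time scale $N$ is not forced by resampling. With point sets
adapted to the genealogy it is delayed to $N^2$, up to logarithms, and particle
Gibbs works with about $\sqrt T$ particles.

The results have limits. The potentials are bounded above and below, and the
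powers of $\log N$ grow with the dimension. The constants are not optimised, and
we make no claim about performance at moderate $N$. The quantitative bounds are
in $L^2(\pi)$ or for the initialisation of Theorem \ref{thm:pg}(4), not for the
worst initial path. The lower bounds concern the samplers analysed here, not all
exact methods. In particular they do not cover the variant of SQMC in
\citet{GC17} that sorts whole trajectories. Finally, Theorem \ref{thm:tree}
suggests that the ends of the families converge, after rescaling, to coalescing
Brownian motions on the circle. We leave this as a conjecture.

\appendix

\section{Properties of the Haar system}\label{app:haar}

On $\ui$, the Haar function of level 0 is the constant 1. For $l\ge1$, a Haar
function of level $l$ equals $+1$ and $-1$ on the two halves of a dyadic
interval of length $2^{1-l}$, and vanishes elsewhere. On $\ui^D$ we take tensor
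products $H$, with level vector $l=(l_1,\dots,l_D)$ and $|l|=\sum_il_i$.

There are at most $2^{|l|}$ functions of level $l$, and exactly one of them is
non-zero at each point. This gives $\|\psi\|=1$. At most one function of each
level has a non-zero average over a given dyadic box, which gives the sparsity
used in Section \ref{sec:gb}. There are $2^{kD}$ functions with all levels at
most $k$. If $c_H=\int gH/\int H^2$, the sum of $c_HH$ over these functions is
the average of $g$ over the dyadic cubes of side $2^{-k}$.

\section{Proofs}

\subsection{The change of measure}\label{app:tilt}

This subsection holds for any unbiased point sets. For a function $f(a,v)$,
which may depend on the past, put
\[
 \hmu_t(f)=\frac1N\sum_nf(a_t^n,v_t^n),\qquad
 \mu_t(f)=\sum_aW_{t-1}^a\int f(a,v)\,\dd v=\E_t[\hmu_t(f)].
\]
Define
\[
 \bg_t(a,v)=\frac{g_t(x_{t-1}^a,v)}{\sum_iW_{t-1}^ih_{t-1}(x_{t-1}^i)},\qquad
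 S_t=\hmu_t(\bg_t),\qquad
 \omega_t^n=\frac{W_t^nh_t(x_t^n)}{\sum_iW_t^ih_t(x_t^i)} .
\]
Then $\mu_t(\bg_t)=1$, $\omega_T=W_T$, and
$\omega_t^n=\bg_t(a_t^n,v_t^n)/(NS_t)$ for $t\ge1$. By Assumption \ref{A1},
\begin{equation}\label{eq:bounds}
 \bg_t,\ S_t,\ NW_t^n,\ N\omega_t^n\in[\kappa^{-1},\kappa],\qquad
 W_t^n\le\kappa\,\omega_t^n .
\end{equation}
The product of the $S_t$ telescopes to $Z^N/Z$, and $\E_t[S_t]=1$. Hence $\Pt$
is a probability measure, and $\Et_t[Y]=\E_t[S_tY]$ for $\F_t$-measurable $Y$.

Since $\sum_n\omega_t^nf(a_t^n,v_t^n)=\hmu_t(\bg_tf)/S_t$, we obtain
\begin{equation}\label{eq:mean}
 \Et_t\Big[\sum_n\omega_t^nf(a_t^n,v_t^n)\Big]=\mu_t(\bg_tf)
 =\sum_a\omega_{t-1}^a\int f(a,v)\frac{g_t(x_{t-1}^a,v)}{h_{t-1}(x_{t-1}^a)}\,\dd v .
\end{equation}
Writing $\bar f$ for this quantity, we also have
\begin{equation}\label{eq:var}
 \Et_t\Big[\Big(\sum_n\omega_t^nf(a_t^n,v_t^n)-\bar f\Big)^2\Big]
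 =\E_t\Big[\frac{\hmu_t(\bg_t(f-\bar f))^2}{S_t}\Big]
 \le\kappa\var_t\hmu_t\big(\bg_t(f-\bar f)\big).
\end{equation}
By \eqref{eq:mean}, the mass $\omega_t(F_{b,t}^n)$ of a family is a
$\Pt$-martingale in $t\ge b$. By induction on \eqref{eq:mean}, for any
$\pi$-integrable function $\chi$ of $z_t$,
\begin{equation}\label{eq:many}
 \Et\Big[\sum_n\omega_t^n\chi(z_t^n)\Big]=\pi(\chi).
\end{equation}

\subsection{Invariance: Proof of Proposition \ref{prop:valid}}\label{app:valid}

Take as reference the law of Algorithm \ref{alg:pf} together with independent
uniform indices $k_0,\dots,k_T$. By unbiasedness, its step $t$ can be generated
by drawing $(u,v)$ uniformly, and then $k_t$ and the point set conditionally on
$(u_t^{k_t},v_t^{k_t})=(u,v)$. Algorithm \ref{alg:pg} with $z^*\sim\pi$ differs
only in the law of $(u,v)$. With $a=k_{t-1}$, this law has density
\[
 \frac{\ind\{u\in J_{t-1}^a\}}{W_{t-1}^a}\,
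 \frac{g_t(x_{t-1}^a,v)}{h_{t-1}(x_{t-1}^a)} .
\]
The product of these densities is
\[
 \frac1Z\prod_{t=1}^T\ind\{a_t^{k_t}=k_{t-1}\}\frac{G_t^{k_t}}{W_{t-1}^{k_{t-1}}}
 =N^{T+1}\frac{Z^N}{Z}\,W_T^{k_T}\prod_{t=1}^T\ind\{a_t^{k_t}=k_{t-1}\}.
\]
Each value of $k_{0:T}$ has reference probability $N^{-T-1}$. Summing over
$k_{0:T-1}$, we see that the particle system has law $\Pt$ and that, given the
system, $k_T$ has law $W_T$. Since $z^*=z_T^{k_T}$, the input and the output are
two conditionally independent draws from $\sum_nW_T^n\delta_{z_T^n}$. This gives
reversibility and \eqref{eq:form}.

Partition the values of $v_1$ into finitely many sets $E_i$ of $\pi$-probability
at most $\eta$. The members of a family $F_{1,T}^n$ share the same $v_1$. So, by
\eqref{eq:form},
\[
 \Et[Q_{1,T}]\le\sum_i\ip{\ind_{E_i}}{P\ind_{E_i}}
 \le\sum_i\{\pi(E_i)^2+\rho\,\pi(E_i)\}\le\eta+\rho .
\]
Let $\eta\to0$. \qed

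\subsection{Negative results: Proof of Proposition \ref{prop:neg}}\label{app:neg}

In both parts we bound $\Et[1-Q_{1,T}]$ and apply Proposition \ref{prop:valid}.

\emph{Part 1.} Let $t\ge2$ and $\Sigma=\sum_nG_t^n=NS_t$. Let $p_j$ be the
fraction of the $a_t^n$ that belong to $F_{1,t-1}^j$. There are
$N^2(1-\sum_jp_j^2)$ ordered pairs of new particles in different families, and
$\E_t[p_j]=W_{t-1}(F_{1,t-1}^j)$. By independence and Jensen's inequality,
\[
 \Et_t[1-Q_{1,t}]=N^2\gamma\,\E_t\Big[1-\sum_jp_j^2\Big]
 \le N^2\gamma\,(1-Q_{1,t-1}),\qquad
 \gamma=\E\Big[\frac{G_t^1G_t^2}{N\Sigma}\Big].
\]
Since $\Sigma\le\kappa N$,
\[
 N(N-1)\gamma=1-\frac1N-\E\Big[\frac{\sum_n(G_t^n-\Sigma/N)^2}{N\Sigma}\Big]
 \le\frac{N-1}N\Big(1-\frac{\sigma^2}{\kappa N}\Big).
\]
Hence $N^2\gamma\le1-\sigma^2/(\kappa N)$, and the claim follows by induction.

\emph{Part 2.} After sorting, $v_t^n\in[(n-1)/N,n/N)$. So $W_t^n=4/N$ for
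$n\le N/8$, and $W_t^n=4/(7N)$ otherwise. Moreover $S_t=1$, so that $Z^N=Z$ and
$\Pt=\Pb$. Draw two final labels independently from $W_T$ and follow their
ancestors backwards. As the weights are deterministic, the pair of labels is a
Markov chain, whose step from $t$ to $t-1$ uses only the $t$-th net.

Take two distinct labels, whose $v$-coordinates share exactly $j\le m-1$ leading
digits. The scrambling of $v$ is a uniform automorphism of the binary tree. So
the corresponding points of the unscrambled net form a uniform pair among those
whose $v$-coordinates share exactly $j$ digits. The scrambling of $u$ is
independent of this pair and preserves the number of common leading digits.

By the net property, the two $u$-coordinates lie in different halves of $\ui$
with probability $1/2$ if $j\le m-2$, and with probability 1 if $j=m-1$. Hence,
with probability at least $1/4$, one is below $1/2$ and the other is at least
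$3/4$. The two ancestors then have labels at most $N/8$ and larger than $N/2$,
so that $j=0$ for them.

Suppose now that $j=0$. Each point has one companion in its dyadic $u$-interval
of length $2/N$, and this companion is one of the $N/2$ points in the other half
for $v$. So the two points are companions with probability $2/N$. With
probability $1/N$ they are companions and lie in $\{u<1/2\}$, in which case they
have the same ancestor. Two distinct lineages thus merge within two steps with
probability at least $1/(4N)$. There are $T-1$ steps from time $T$ to time 1.
\qed

\subsection{Regularity: Proof of Proposition \ref{prop:reg}}\label{app:reg}

We first show that the derivatives of $h_t$ of order at most $r$ are bounded by
$Ch_t$. Under mixing, differentiate
$h_{t-1}(x)=\int q_t(x,x')h_t(x')\,\dd x'$, where $\dd x'$ is the dominating
measure, and use that the derivatives of $q_t$ are bounded by $Cq_t$.

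Under contraction, fix $v_{t+1:T}$ and let $X_i(x)$ be the state at time $i$
when $x_t=x$. Its derivatives of order $j\in1:r$ are bounded by
$C\lambda^{i-t}$. This is the chain rule for $j=1$. For $j\ge2$, the $j$-th
derivative of $X_i$ is $\partial_x\Gamma_i$ applied to that of $X_{i-1}$, plus
terms containing at least two lower derivatives of $X_{i-1}$. These terms are
$\bigO(\lambda^{2(i-t)})$ by induction on $j$, and the bound follows. Hence
$\sum_{i>t}\log G_i(X_{i-1}(x),v_i)$ has uniformly bounded derivatives. Since
$h_t(x)$ is the integral of its exponential, the claim holds in this case too.

It follows that the derivatives of $g_t$ of order at most $r$ are bounded by
$Cg_t$. In particular $\log g_t$, like $\log G_t$, is uniformly Lipschitz on the
cube, which gives Assumption \ref{A1}.

Expand $g=g_t/\sup g_t$ in the Haar system up to level $k\le m$. The remainder
is at most $C2^{-k}$, and $\|\beta_t\|^2=(m+1)^D\sum c_H^2$. The coefficient
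$c_H$ is an average of mixed differences of $g$, with step $2^{-l_i}$ in each
coordinate such that $l_i\ge1$. If $r\ge D$, then $|c_H|\le C2^{-|l|}$, so that
$\sum c_H^2\le C\sum_l2^{-|l|}\le C$, and we take $k=m$. If $r\ge1$, then
$|c_H|\le C2^{-\max_il_i}$, so that
$\sum c_H^2\le C\sum_{j\le k}2^{j(D-2)}\le C(k+1)2^{k(D-2)}$. \qed

\subsection{One step of the balanced filter}\label{app:step}

From now on the point sets are those of Algorithm \ref{alg:gb}.

\begin{lemma}\label{lem:signs}
In any round, and conditionally on everything that precedes it, for all vectors
$\theta$ and $\alpha\in\R^N$,
\[
 \E\Big[\Big(\sum_n\xi^n\{\ip\theta{y^n}+\alpha_n\}\Big)^2\Big]
 \le28m\|\theta\|^2+6\|\alpha\|^2 .
\]
\end{lemma}

\begin{proof}
Let $c=24m$ and $\bar y^n=(y^n,\sqrt{c/2}\,\mathbf e_n)$, where $\mathbf e_n$ is
the $n$-th basis vector of $\R^N$. As $\|y^n\|\le1$, we have
$\|\bar y^n\|^2\le c$. Let $\zeta_n=\xi^n-\E[\xi^n\mid\xi^{1:n-1}]$, $Y_0=0$ and
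\[
 Y_n=Y_{n-1}-c^{-1}\ip{Y_{n-1}}{\bar y^n}\bar y^n+\zeta_n\bar y^n .
\]
We claim that $\E\exp\ip\vartheta{Y_n}\le\exp(c\|\vartheta\|^2/2)$ for every
$\vartheta$. Put $\vartheta'=\vartheta-c^{-1}\ip\vartheta{\bar y^n}\bar y^n$. By
Hoeffding's lemma,
\[
 \E\exp\ip\vartheta{Y_n}\le
 \exp(\ip\vartheta{\bar y^n}^2/2)\ \E\exp\ip{\vartheta'}{Y_{n-1}},
\]
and $c\|\vartheta'\|^2\le c\|\vartheta\|^2-\ip\vartheta{\bar y^n}^2$. The claim
follows by induction.

The vector $Y_{n-1}$ has no component along $\mathbf e_n$, so
$\ip{Y_{n-1}}{\bar y^n}=\ip{Y_{n-1}}{(y^n,0)}$. As long as clipping has had no
effect, we therefore have $Y_n=\sum_{i\le n}\xi^i\bar y^i$. Clipping can first
act at step $n$ only if $|\ip{Y_{n-1}}{(y^n,0)}|>c/2$. By the claim, it acts at
some step with probability at most $2Ne^{-c/8}\le2N^{-2}$.

If it never acts, the sum in the lemma equals $\ip\vartheta{Y_N}$ with
$\vartheta=(\theta,\sqrt{2/c}\,\alpha)$. By the claim, the second moment of this
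variable is at most $c\|\theta\|^2+2\|\alpha\|^2$. In all cases, the square of
the sum is at most $2N^2(\|\theta\|^2+\|\alpha\|^2)$. Adding the two
contributions gives the result.
\end{proof}

\begin{lemma}\label{lem:upper}
If $f=\ip\theta{\Psi_t}+e$, where $\theta$ and $e$ are $\F_{t-1}$-measurable,
then
\begin{equation}\label{eq:gen}
 \var_t\hmu_t(f)\le C\Big\{\frac{m^2\|\theta\|^2}{N^2}+\frac{\mu_t(e^2)}N\Big\}.
\end{equation}
Under Assumption \ref{A2}, if the $F_j$ are disjoint arcs and the $\gamma_j$ are
real numbers, all $\F_{t-1}$-measurable, then
\begin{equation}\label{eq:arcs}
 \var_t\hmu_t\Big(\bg_t\sum_j\gamma_j\ind_{F_j}\Big)\le C\sum_j\gamma_j^2
 \Big\{\frac{m^4A^2}{N^2}\ind\{F_j\ne\emptyset\}+\frac{\delta^2}N\omega_{t-1}(F_j)\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Condition on $\F_{t-1}$ and $\Theta$; the mean of $\hmu_t(f)$ is still
$\mu_t(f)$. Define $f^n$ and $e^n$ from $f$ and $e$ as $\Psi^n$ is defined from
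$\Psi_t$. After any round, the conditional mean of $N\hmu_t(f)$ is
$\sum_n\mathrm{av}_{B^n}f^n$. Its increment in a round is
$\sum_n\xi^n\{\ip\theta{y^n}+\alpha_n\}$, where $\xi^n\alpha_n$ is the increment
of the martingale $\mathrm{av}_{B^n}e^n$. By Lemma \ref{lem:signs}, the rounds
contribute to the variance at most
\[
 28(s+1)m^2\|\theta\|^2+6\sum_n\int(e^n)^2 .
\]

In step 3 the points are conditionally independent. The function $\Psi^n$ is
constant on the final box $B^n$, unless $u^n(B^n)$ contains one of the $N$ end
points of the intervals $J_{t-1}^a$. Each end point is hit with probability
$2^{-m}\le1/N$. So step 3 contributes at most $2\|\theta\|^2+2\sum_n\int(e^n)^2$.
Since $\sum_n\int(e^n)^2=N\mu_t(e^2)$, this proves \eqref{eq:gen}.

A non-empty arc is a disjoint union of at most $4m$ elements of $\mathcal I$,
and disjoint arcs use different elements. By Assumption \ref{A2}, $\bg_t$ is
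$\ip{\beta_t}\psi+e_t$ times a factor of at most $\kappa$. The function in
\eqref{eq:arcs} is therefore of the form $\ip\theta{\Psi_t}+e$, with
\[
 \|\theta\|^2\le4m(m+1)\kappa^2A^2\sum_{j:F_j\ne\emptyset}\gamma_j^2,\qquad
 \mu_t(e^2)\le\kappa^2\delta^2\sum_j\gamma_j^2W_{t-1}(F_j).
\]
We conclude with \eqref{eq:gen} and \eqref{eq:bounds}.
\end{proof}

Let $V=m^4A^2+\delta^2N$. By \eqref{eq:arcs} with the single arc $1:N$, and by
\eqref{eq:eps}, there is a $C_1\ge1$, depending only on $\kappa$ and $s$, such
that
\begin{equation}\label{eq:S}
 \var_tS_t\le\frac{C_1V}{N^2},\qquad\text{and}\qquad
 \frac{\ell V}{N^2}\le\eps_\ell\quad\text{if }\eps_\ell\le1 .
\end{equation}

The next lemma shows that an arc cannot be integrated too accurately. Let
$\mathcal G_t$ be generated by $\F_{t-1}$, $\Theta$ and the first round of step
$t$, and let $c_0=1/(96\kappa^2)$.

\begin{lemma}\label{lem:lower}
If $F$ is a non-empty $\F_{t-1}$-measurable arc with $W_{t-1}(F)\le1/2$, then
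\[
 \E_t\Big|\E[\hmu_t(\bg_t\ind_F)\mid\mathcal G_t]-\omega_{t-1}(F)\Big|\ge c_0/N .
\]
\end{lemma}

\begin{proof}
Let $f=\bg_t\ind_F$, so that $\mu_t(f)=\omega_{t-1}(F)$. The variable inside the
absolute value is $N^{-1}\sum_n\xi^n\alpha_n$, where $\xi$ is the sign vector of
the first round and
$\alpha_n=\frac12(\mathrm{av}_{B^n_{+1}}f^n-\mathrm{av}_{B^n_{-1}}f^n)$.

Use the coordinate $N\{(u-\Theta)\bmod1\}\in[0,N)$, in which stratum $n$ is
$[n-1,n)$. The set $\bigcup_{a\in F}J_{t-1}^a$ becomes a circular interval of
length between $1/\kappa$ and $N/2$, whose right end $p$ is uniform on $[0,N)$.
With probability $\lfloor N/2\rfloor/(4N)\ge1/12$, we have
$\lfloor p\rfloor\ge N/2$ and $p-\lfloor p\rfloor\in[1/4,1/2]$. On this event
the interval does not wrap around. With $n^*=\lfloor p\rfloor+1$, it misses the
strata $n>n^*$ and the right half of stratum $n^*$. It covers a length at least
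$1/(4\kappa)$ of the left half of that stratum. As $\bg_t\ge1/\kappa$, we get
$\alpha_n=0$ for $n>n^*$, and $|\alpha_{n^*}|\ge1/(4\kappa^2)$.

Given the earlier signs, $\xi^{n^*}$ takes each value with probability at least
$1/4$. So, for such a $\Theta$, the conditional mean of $|\sum_n\xi^n\alpha_n|$
is at least $|\alpha_{n^*}|/2\ge1/(8\kappa^2)$.
\end{proof}

\subsection{The genealogy: Proof of Theorem \ref{thm:tree}}\label{app:tree}

We use the following fact on martingales. Let $(M_t)_{b\le t\le b+\ell}$ be a
non-negative $\Pt$-martingale with $M_b\le\kappa$, and let $\tau\ge b$ be a
stopping time. Suppose that $\Et_t|M_t-M_{t-1}|\ge c_0/2$ on $\{\tau\ge t\}$ for
$b<t\le b+\ell$. Then
\begin{equation}\label{eq:stop}
 \Et[(\tau-b)\wedge\ell\mid\F_b]\le C\sqrt\ell .
\end{equation}
To see this, put $\lambda=\ell^{-1/2}$ and $c_1=c_0^2/32$. We have
$e^{-y}\ge1-y+(y^-)^2/2$, and the negative part of a centred variable has half
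its absolute mean. So $\Et_t\,e^{-\lambda(M_t-M_{t-1})}\ge1+c_1/\ell$ on
$\{\tau\ge t\}$. Hence $e^{-\lambda M_t}(1+c_1/\ell)^{-(t-b)}$, stopped at
$\tau$, is a submartingale. With $\tau'=(\tau-b)\wedge\ell$,
\[
 1-\lambda\kappa\le e^{-\lambda M_b}\le\Et[(1+c_1/\ell)^{-\tau'}\mid\F_b]
 \le1-\frac{c_1}{2\ell}\Et[\tau'\mid\F_b],
\]
which is \eqref{eq:stop}.

\begin{lemma}\label{lem:life}
If $b+\ell\le T$ and $\eps_\ell\le1$, then, for every $n$,
\[
 \sum_{t=b}^{b+\ell-1}\Pt(F_{b,t}^n\ne\emptyset\mid\F_b)\le C\sqrt\ell .
\]
\end{lemma}

\begin{proof}
Let $M_t=N\omega_t(F_{b,t}^n)$ and $M^*=c_0N/(2\sqrt{C_1V})$. Let $\tau$ be the
first $t\in b:(b+\ell)$ such that $M_t=0$ or $M_t>M^*$, with $\tau=\infty$ if
there is none. On $\{\tau\ge t\}$, with $t>b$, the arc $F=F_{b,t-1}^n$ is
non-empty and $W_{t-1}(F)\le\kappa M^*/N\le1/2$. By Lemma \ref{lem:lower},
Jensen's inequality and \eqref{eq:S},
\begin{align}
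 \Et_t|M_t-M_{t-1}|&=N\,\E_t\big|\hmu_t(\bg_t\ind_F)-\omega_{t-1}(F)S_t\big|
 \label{eq:incr}\\
 &\ge c_0-M^*\,\E_t|S_t-1|\ge c_0/2 .\notag
\end{align}
So \eqref{eq:stop} applies. If $M$ stays below $M^*$, the family is non-empty at
exactly $(\tau-b)\wedge\ell$ of the times considered. By the maximal inequality
and \eqref{eq:S}, $M$ exceeds $M^*$ with conditional probability at most
$\kappa/M^*\le C/\sqrt\ell$. In that case there are at most $\ell$ such times.
\end{proof}

An extinct family stays extinct, so Lemma \ref{lem:life} gives
\begin{equation}\label{eq:A}
 \Et[\Anc_{b,b+\ell}\mid\F_b]\le CN/\sqrt\ell .
\end{equation}
Next, apply \eqref{eq:var} to $f=\ind_F$ with $F=F_{b,t-1}^n$. By
\eqref{eq:arcs} and \eqref{eq:S}, the conditional variance of the increment of
$\omega_t(F_{b,t}^n)$ is at most
\[
 C\Big\{\frac{m^4A^2}{N^2}\ind\{F\ne\emptyset\}+\frac{\delta^2}N\omega_{t-1}(F)
 +\frac V{N^2}\omega_{t-1}(F)^2\Big\}.
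\]
Sum over $n$ and $t$, and use Lemma \ref{lem:life}, \eqref{eq:S} and
$\sum_n(\omega_b^n)^2\le\kappa/N$. Since $W_t^n\le\kappa\omega_t^n$, we get
\begin{equation}\label{eq:Q}
 \Et[Q_{b,b+\ell}\mid\F_b]\le C\eps_\ell .
\end{equation}

It remains to return to $\Pb$. From $1/S=1-(S-1)+(S-1)^2/S$ and \eqref{eq:S}, we
have $\E_t[1/S_t]\le1+\kappa C_1V/N^2$. Hence $L=\prod_{t=b+1}^{b+\ell}S_t$
satisfies
\begin{equation}\label{eq:L}
 \Et[L^{-2}\mid\F_b]=\E[L^{-1}\mid\F_b]\le e^{\kappa C_1\eps_\ell}\le1+C\eps_\ell .
\end{equation}
By the Cauchy--Schwarz inequality, any $\F_{b+\ell}$-measurable $Y\ge0$ satisfies
\begin{equation}\label{eq:back}
 \E[Y^{1/2}\mid\F_b]=\Et[L^{-1}Y^{1/2}\mid\F_b]\le C\,\Et[Y\mid\F_b]^{1/2}.
\end{equation}
The theorem follows from \eqref{eq:A}, \eqref{eq:Q}, \eqref{eq:back} and
Markov's inequality. \qed

\subsection{The spectral bound: Proof of Theorem \ref{thm:pg}(2)}\label{app:main}

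As $\rho\le1$, we may assume that $\eps_T\le1$. Let $\pi(\varphi)=0$ and
$\pi(\varphi^2)=1$. Let $\varphi_t(z_t)$ be the conditional mean of $\varphi$
given $z_t$ under $\pi$, so that $\varphi_0=0$ and $\varphi_T=\varphi$. Put
\[
 R_t=\sum_n\omega_t^n\varphi_t(z_t^n).
\]
By \eqref{eq:mean}, $(R_t)$ is a $\Pt$-martingale with $R_0=0$. By
\eqref{eq:form}, $\ip\varphi{P\varphi}=\Et[R_T^2]$.

We view a function of $z_t$ as a function of $(a,v)$ through
$z_t=(z_{t-1}^a,v)$. On sequences $f=(f_t)_{t\in1:T}$ of $\F_{t-1}$-measurable
functions of $(a,v)$, define the seminorm
\[
 \|f\|_*^2=\sum_{t=1}^T\Et\big[\var_t\hmu_t(\bg_tf_t)\big].
\]
With $\Delta_t=\varphi_t-\varphi_{t-1}$, inequality \eqref{eq:var} gives
\begin{equation}\label{eq:three}
 \Et[R_T^2]^{1/2}\le\kappa^{1/2}\|(\varphi_t-R_{t-1})\|_*
 \le\kappa^{1/2}\big\{\|(\Delta_t)\|_*+\|(R_{t-1})\|_*+\|(\varphi_{t-1})\|_*\big\}.
\end{equation}

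\emph{First term.} Use \eqref{eq:gen} with $\theta=0$, then \eqref{eq:mean} and
\eqref{eq:many}:
\[
 \|(\Delta_t)\|_*^2\le\frac CN\sum_t\Et\big[\mu_t(\bg_t\Delta_t^2)\big]
 =\frac CN\sum_t\pi(\Delta_t^2)=\frac CN\le C\eps_T .
\]

\emph{Second term.} By Jensen's inequality and \eqref{eq:many},
$\Et[R_{t-1}^2]\le1$. So \eqref{eq:S} gives
$\|(R_{t-1})\|_*^2\le C_1TV/N^2\le C\eps_T$.

\emph{Third term.} We split the past into dyadic blocks, as in the proof of the
Rademacher--Menshov inequality. For $j\ge0$ with $2^j<T$, let $\mathcal B_j$ be
the set of odd multiples of $2^j$ that are smaller than $T$. For
$b\in\mathcal B_j$, let $\chi_{j,b}=\varphi_b-\varphi_{b-2^j}$. Set
\[
 f_t^{(j)}=\chi_{j,b}\quad\text{if }b\le t-1<b+2^j\text{ for some }b\in\mathcal B_j,
\]
and $f_t^{(j)}=0$ otherwise. The binary expansion of $t-1$ shows that
$\varphi_{t-1}=\sum_jf_t^{(j)}$.

Fix $j$ and $b$, and let $\ell=2^j\wedge(T-b)$. For $t\in(b+1):(b+\ell)$, the
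function $f_t^{(j)}$ equals $\chi_{j,b}(z_b^n)$ when $a$ belongs to the arc
$F_{b,t-1}^n$. These arcs are disjoint, so \eqref{eq:arcs} applies. By Lemma
\ref{lem:life} and the martingale property of the family masses,
\begin{align*}
 \sum_{t=b+1}^{b+\ell}\Et\big[\var_t\hmu_t(\bg_tf_t^{(j)})\,\big|\,\F_b\big]
 &\le C\sum_n\chi_{j,b}(z_b^n)^2
 \Big\{\frac{m^4A^2\sqrt\ell}{N^2}+\frac{\delta^2\ell}N\omega_b^n\Big\}\\
 &\le C\eps_{2^j}\sum_n\omega_b^n\chi_{j,b}(z_b^n)^2,
\end{align*}
where the last step uses $1/N\le\kappa\omega_b^n$. By \eqref{eq:many}, the last
sum has mean $\pi(\chi_{j,b}^2)$. For fixed $j$, the $\chi_{j,b}$ are martingale
increments over disjoint time intervals, so
$\sum_{b\in\mathcal B_j}\pi(\chi_{j,b}^2)\le1$. Therefore
\[
 \|f^{(j)}\|_*^2\le C\eps_{2^j}\le C(2^j/T)^{1/2}\eps_T,\qquad
 \|(\varphi_{t-1})\|_*\le\sum_{j:\,2^j<T}\|f^{(j)}\|_*\le C\eps_T^{1/2}.
\]

Inserting the three bounds in \eqref{eq:three} gives
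$\ip\varphi{P\varphi}\le C\eps_T$. \qed

\subsection{Proof of Theorem \ref{thm:forw} and end of the proof of Theorem
\ref{thm:pg}}\label{app:rest}

\emph{Theorem \ref{thm:forw}.} Apply \eqref{eq:back} with $b=0$, $\ell=T$ and
$Y=\{\sum_nW_T^n\varphi(z_T^n)-\pi(\varphi)\}^2$. By \eqref{eq:form} and Theorem
\ref{thm:pg}(2), $\Et[Y]\le\rho\var_\pi(\varphi)\le C\eps_T\var_\pi(\varphi)$.

\emph{Theorem \ref{thm:pg}(1).} Every sign takes each value with conditional
probability at least $1/4$. So, given $\Theta$, the points $w^{1:N}$ have a
joint density of at least $2^{-N(s+1)m}$. Two positions $u,u'$ at circular
distance $y$ fall in different strata with probability $1\wedge Ny$, and each
$J_{t-1}^a$ has length at least $1/(\kappa N)$. It follows that, for $a\ne a'$,
the measure
\[
 \E_t\sum_{n\ne n'}\ind\{a_t^n=a,\ a_t^{n'}=a'\}\,\delta_{(v_t^n,v_t^{n'})}
\]
is at least $c_2=2^{-N(s+1)m}/(8\kappa^3)$ times Lebesgue measure. By induction,
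$\E\sum_{n\ne n'}\delta_{(z_T^n,z_T^{n'})}$ is at least $c_2^T$ times Lebesgue
measure. By Appendix \ref{app:valid},
\[
 \pi(\dd z)P(z,\dd z')
 =\E\Big[\frac{Z^N}Z\sum_{n,n'}W_T^nW_T^{n'}\delta_{(z_T^n,z_T^{n'})}(\dd z,\dd z')\Big].
\]
The coefficients are at least $\kappa^{-T}(\kappa N)^{-2}$, and the density of
$\pi$ is at most $\kappa^T$. So this measure dominates a positive multiple of
$\pi\otimes\pi$.

\emph{Theorem \ref{thm:pg}(3).} For $T=1$ both claims are immediate, since
$Q_{1,1}\ge1/N$. Let $T\ge2$, $b=1$ and $\ell=T-1$. If $\eps_T\le1$, then
Proposition \ref{prop:valid}, Jensen's inequality and \eqref{eq:A} give
\[
 \rho\ge\Et[1/\Anc_{1,T}]\ge1/\Et[\Anc_{1,T}]\ge\sqrt T/(CN).
\]

In a memoryless model, $\bg_t$ does not depend on $a$ and $\omega_t=W_t$. The
first round only concerns $w_0$, so $\E[S_t\mid\mathcal G_t]=1$. Conditioning on
$\mathcal G_t$ in \eqref{eq:incr}, and using Lemma \ref{lem:lower}, we get
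$\Et_t|M_t-M_{t-1}|\ge c_0$ when $0<M_{t-1}\le N/2$. The same holds when
$N/2\le M_{t-1}<N$, by considering the complementary arc. So \eqref{eq:stop}
applies to the hitting time of $\{0,N\}$, and each family has
$M_T\notin\{0,N\}$ with probability at most $C/\sqrt T$. If this happens for
none of the $N$ families, then $Q_{1,T}=1$. Hence
$\rho\ge\Et[Q_{1,T}]\ge1-CN/\sqrt T$.

\emph{Theorem \ref{thm:pg}(4).} The selected path has law $\pi$ under $\Pt$, and
law $\nu$ under $\Pb$. So $\dd\nu/\dd\pi$ is a conditional mean of $Z/Z^N$ under
$\Pt$. By \eqref{eq:L} with $b=0$ and $\ell=T$, we get
$\var_\pi(\dd\nu/\dd\pi)\le C\eps_T$. By reversibility,
\[
 \|\nu P^k-\pi\|_{\mathrm{TV}}\le\big\|P^k(\dd\nu/\dd\pi-1)\big\|_{L^2(\pi)}
 \le C\eps_T^{1/2}\rho^k .
\]
This completes the proof. \qed

\end{document}
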